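# A Short Proof of the Spectral Initialization Guarantee for Mixtures of Plackett-Luce Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Zhang (2023) gave a finite sample error bound for a spectral algorithm that learns a mixture of Plackett-Luce (PL) models. Their proof rests on a leave-one-out perturbation theory for singular subspaces. We prove a sharper bound for the same algorithm from Hoeffding's and Chernoff's inequalities and basic linear algebra. The idea is to study the average of the mis-clustered rankings rather than each ranking separately. Our bound implies the first part of their theorem as stated. It implies the second part under the restriction on the sample size that their proof also needs. We show that the second part is false under the weaker restriction printed in their statement.

## 1 Introduction

The Plackett-Luce model (Luce 1959; Plackett 1975) describes a random ranking of $n$ items through a utility vector $\theta\in\mathbb R^n$. Item $i$ receives the score $U_i=\theta_i+G_i$, where the $G_i$ are independent standard Gumbel variables, and the items are listed by decreasing score. Thus $i$ precedes $j$ with probability
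$$P_{ij}=\frac1{1+e^{-(\theta_i-\theta_j)}}.$$
A population with several types of users is modeled by a mixture of such distributions.

**Problem Description.** There are $K$ utility vectors $\boldsymbol\theta^*=[\theta^{*1},\dots,\theta^{*K}]$. Independently for $l\in[m]$, a hidden label $z_l$ is drawn uniformly from $[K]$ and a ranking is drawn from the PL model with utilities $\theta^{*z_l}$. We use the generative model of Nguyen and Zhang (2023): the entries $\theta^{*k}_i$ with $i\le L$ are independent $\mathcal N(0,1)$ variables, and all other entries are zero. The error of an estimate is
$$\operatorname{dist}(\boldsymbol\theta,\boldsymbol\theta^*)=\min_R\|N(\boldsymbol\theta)R-N(\boldsymbol\theta^*)\|_F,$$
where $R$ ranges over permutation matrices and $N$ centers each column.

**Prior Works.** The only proof of the guarantee that we know is the original one. It combines the leave-one-out clustering theorem of Zhang and Zhou (2024), the sub-gaussian bound for rankings of Shah and Song (2018), and the random graph estimate of Lei and Rinaldo (2015). We use none of these results.

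Our ingredients do have precedents. Locating k-means centers through an operator norm bound is standard (Kumar and Kannan 2010; Awasthi and Sheffet 2012; Zhang and Zhou 2024, Proposition 3.1). Averaging wrongly assigned points is also a known device (Kumar and Kannan 2010; Diakonikolas et al. 2023). Uniform control of noise sums over subsets appears in Lu and Zhou (2016) and underlies the notion of resilience (Steinhardt, Charikar and Valiant 2018).

From Nguyen and Zhang we keep the treatment of the logit function and the splitting of item pairs into matchings. We combine the matchings by Jensen's inequality, in the manner of Hoeffding (1963) and Janson (2004). Our counterexample is an instance of the bias of hard assignment, studied by Bryant and Williamson (1978) and, for Gaussian mixtures, by Serov, Balanov and Bendory (2026).

**Our Contributions.** We give an analysis of spectral initialization that

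- uses one exponential moment bound and a convexity argument in place of singular subspace perturbation theory;
- improves the clustering term of the error from $\sqrt{Kn}\,e^{-L^{0.99}}$ to $e^{-cL}$;
- identifies a hypothesis of the original theorem that must be corrected, and proves the corrected statement.

## 2 The Spectral Initialization Algorithm

We recall the algorithm of Nguyen and Zhang (2023). Encode ranking $l$ as $X_l\in\{0,1\}^{\binom n2}$, where for $i<j$ the entry $X_{l,ij}$ indicates that $i$ precedes $j$. Let $X$ have rows $X_l$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$.

**Algorithm 1 (Spectral Initialization).**

1. Set $T=\sqrt{n(m+n)\log n}$ and $\hat r=\max\{a\in[K]:\sigma_a-\sigma_{a+1}\ge T\}$. Let $\Pi$ be the orthogonal projection onto the top $\hat r$ right singular vectors of $X$.
2. Choose labels $\hat z_l\in[K]$ and centers $\hat c_k$ in the range of $\Pi$ that minimize $\sum_l\|\Pi X_l-\hat c_{\hat z_l}\|^2$. Put $\hat C^k=\{l:\hat z_l=k\}$.
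3. Let $\hat P^k$ be the average of $X_l$ over $\hat C^k$. For each $k$, return
$$\hat\theta^k=\arg\min_{\theta\perp\mathbf 1}\sum_{i<j}\big(\operatorname{logit}\hat P^k_{ij}-(\theta_i-\theta_j)\big)^2 .$$

**Remarks.** We set $\hat r=0$ if no gap reaches $T$. The original least squares objective sums over $i\ne j$, with $\hat P^k_{ji}=1-\hat P^k_{ij}$, which only doubles it.

## 3 Theoretical Analysis

Section 3.1 states the error bound and derives the original guarantee from it. Section 3.2 explains the correction. Throughout, $\Lambda=\exp(\sqrt{\log n})$.

### 3.1 Spectral Initialization

Nguyen and Zhang fix $K$ and $\alpha>0$. Their theorem asserts that there are constants $c_0,c_1,C_1,C_2,D$ for which the following claims hold when $m\ge c_0\max\{K^4,Kn\}$.

**(I)** If $L\ge c_1\Lambda^{C_1}$, then with probability $1-O(K/n^8)-O(K^2n^2e^{-L^{0.99}})$,
$$\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)=O\Big(\Lambda^D\Big(\sqrt{K^2n\log n/m}+\sqrt{Kn}\,e^{-L^{0.99}}\Big)\Big).$$

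**(II)** If $L\ge C_2n^\alpha$ and $n=\omega(\log m)$, then with probability $1-O(K/n^8)-O(K^2n^2e^{-n^\alpha})$,
$$\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)=O\Big(\Lambda^D\sqrt{K^2n\log n/m}\Big).$$

We treat both regimes with one inequality, proved in Appendices A and B.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $K\le\Lambda$, $m\ge Kn$ and $\Lambda^{14}\le L\le n$, then with probability at least $1-K/n^8$ the output of Algorithm 1 satisfies*
$$\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)\le\Lambda^{15}\Big(\sqrt{n/m}+e^{-cL}\Big).$$

**Corollary 2.** *Claim (I) holds as stated. Claim (II) holds as stated for $\alpha=1$, and for every $\alpha$ when $n=\omega(\log m)$ is replaced by either $\log m\le2cL$ or $\log m=O(n^\alpha)$.*

*Proof.* Take $c_0=c_1=1$, $C_1=14$ and $D=15$. For bounded $n$ the term $O(K/n^8)$ makes both claims vacuous. For large $n$ Theorem 1 applies, and (I) follows from $cL\ge L^{0.99}$. If $\log m\le2cL$, then $e^{-cL}\le m^{-1/2}$, which gives (II). This condition holds if $\log m=O(n^\alpha)$ and $C_2$ is large enough. It also holds if $\alpha=1$ and $\log m=o(n)$. ∎

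**Intuition behind the Proof.** Once the fitted centers are roughly correct, all rankings sent from one component to a given wrong cluster lie in a half-space far from their true center. So does their average. But with high probability *no* large subset of the sample has a large average noise, so these rankings are few. Since this covers all subsets at once, the dependence of $\Pi$ on the data is irrelevant. The argument leaves up to $O(n/L)$ extra mistakes per pair of clusters, and their effect is absorbed by the sampling error.

### 3.2 Very Large Samples

Let $\Delta$ be the least distance between the means of $X_l$ under two different components. The original proof of (II) passes through the inequality $\exp(-\Delta^2/(16\tau n))\le m^{-1/2}$, where $\tau$ is a constant. Since $\Delta^2\le nL$, this step requires $\log m=O(L)$, which is the condition in Corollary 2. For $\alpha<1$ it does not follow from $n=\omega(\log m)$. The next result, proved in Appendix C, shows that the statement itself needs the correction.

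**Proposition 3.** *Let $K=2$, $L=\lceil n^{1/20}\rceil$ and $m=\lceil e^{\sqrt n}\rceil$. With probability $1-o(1)$, $\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)\ge e^{-L^2}$.*

For any $\alpha<1/20$ and any constants, these parameters eventually satisfy the hypotheses of (II), which would give an error of $e^{-(1/2-o(1))\sqrt n}$. So (II), asserted for every $\alpha>0$, is false as printed. We have not extended the counterexample to $1/20\le\alpha<1$, where we prove (II) only in the corrected form.

## 4 Conclusion

The accuracy of spectral initialization for PL mixtures follows from elementary concentration and the convexity of k-means cells. Leave-one-out analysis gives finer information on the number of mis-clustered rankings, but the parameter bound does not need it. Proposition 3 shows that an additive term such as $e^{-cL}$ cannot be dropped in general. Its exact size remains to be determined.

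## Appendix A. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $n$ is always assumed large.

### A.1 Useful Concentration Inequalities

We use three textbook facts (Boucheron, Lugosi and Massart 2013; Vershynin 2018).

- **Hoeffding–McDiarmid.** Let $Z$ be a function of independent variables that changes by at most $d_j$ when the $j$-th variable changes. Then $\Pr(|Z-\mathbb EZ|>t)\le2\exp(-2t^2/\sum_jd_j^2)$, and hence $\operatorname{Var}Z\le\sum_jd_j^2$. Theorem 1 needs this only for sums.
- **Chernoff.** A sum $Z$ of independent indicators satisfies $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.
- **Nets.** There is a set of at most $5^m$ unit vectors $w\in\mathbb R^m$ such that $\|A\|\le2\max_w\|A^\top w\|$ for every matrix $A$ with $m$ rows.

### A.2 The Noise Matrix

Let $C^k=\{l:z_l=k\}$, and let $\mu_k=(P^k_{ij})_{i<j}$ be the center of component $k$. Write $X=M+E$, where $M$ has rows $\mu_{z_l}$ and $E$ has rows $\epsilon_l$. For $S\subseteq[m]$, put $\epsilon(S)=\sum_{l\in S}\epsilon_l$.

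**Lemma 4.** *Let $m\ge n$. Given $\boldsymbol\theta^*$ and the labels, the following hold with probability at least $1-(K+2)e^{-n}$:*

- *(a) $\|E\|\le4\sqrt{nm}$;*
- *(b) $\|\epsilon(S)\|^2\le2ns\,(n+s\log(em/s))$ for every $S\subseteq[m]$ of size $s\ge1$;*
- *(c) $\|\epsilon(C^k)\|^2\le2n^2m$ for every $k$.*

*Proof.* Fix a unit vector $w\in\mathbb R^m$ and let $W=E^\top w$. Hoeffding's inequality gives $\Pr(W_{ij}^2>t)\le2e^{-2t}$, so $\mathbb Ee^{W_{ij}^2}\le1+\int_0^\infty2e^{-t}\,dt=3$.

Split the pairs $i<j$ into $n$ classes according to $i+j \bmod n$. A class consists of at most $n/2$ disjoint pairs. Their coordinates $W_{ij}$ depend on disjoint sets of scores and are therefore independent. By Jensen's inequality,
$$\mathbb Ee^{\|W\|^2/n}\le\frac1n\sum_{a=1}^n\ \prod_{i+j\equiv a}\mathbb Ee^{W_{ij}^2}\le3^{n/2}\le e^n.$$
Markov's inequality now gives
$$\Pr\big(\|E^\top w\|^2>n(n+t)\big)\le e^{-t}.\tag{1}$$

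For (a), apply (1) on the net with $t=2m+n$. The failure probability is at most $5^me^{-2m-n}\le e^{-n}$.

For (b), take $w=\mathbf 1_S/\sqrt s$ and $t=n+2s\log(em/s)$. There are at most $(em/s)^s$ sets of size $s$, so the failure probability is at most $e^{-n}\sum_{s=1}^m(em/s)^{-s}\le e^{-n}$.

For (c), take $w$ proportional to $\mathbf 1_{C^k}$ and $t=n$. ∎

## Appendix B. Spectral Initialization

We first bound the gap $\Delta=\min_{k\ne k'}\|\mu_k-\mu_{k'}\|$ from below. We then show that mis-clustered rankings have a large average noise. Comparing this with Lemma 4(b) leads to Theorem 1. If $K=1$, nothing is mis-clustered and the next two lemmas are not needed.

### B.1 The Inter-center Gap

**Lemma 5.** *Let $\gamma=1/5200$. With probability at least $1-K^2e^{-L/104}$, $\Delta^2\ge\gamma nL$.*

*Proof.* For $k<k'$, consider the disjoint sets
$$A=\{i:\theta^{*k}_i\ge1,\ \theta^{*k'}_i\le0\},\qquad B=\{j:\theta^{*k}_j\le0\le\theta^{*k'}_j\}.$$
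Each $i\le L$ lies in $A$ with probability at least $1/13$, and each $j\le n$ lies in $B$ with probability at least $1/4$. By Chernoff's inequality, $|A|\ge L/26$ and $|B|\ge n/8$, except with probability $2e^{-L/104}$. For $i\in A$ and $j\in B$ we have $P^k_{ij}\ge0.7$ and $P^{k'}_{ij}\le0.5$. Hence $\|\mu_k-\mu_{k'}\|^2\ge|A||B|/25\ge\gamma nL$. A union bound over $k<k'$ finishes the proof. ∎

### B.2 The Clustering Step

**Lemma 6.** *Suppose that $\|E\|\le T$, that $|C^k|\ge m/(2K)$ for all $k$, and that $\eta:=6K^2T/\sqrt m\le\Delta/4$. After relabeling the fitted clusters, $\|\hat c_k-\mu_k\|\le\eta$ for all $k$, and every set $S=C^k\cap\hat C^{k'}$ with $k\ne k'$ satisfies*
$$\|\epsilon(S)\|\ge|S|\,\Delta/4.$$

*Proof.* Since $M$ has rank at most $K$, we have $\sigma_{K+1}\le\|E\|\le T$. The choice of $\hat r$ then gives $\|X-X\Pi\|=\sigma_{\hat r+1}\le(K+1)T$. Let $\hat M$ have rows $\hat c_{\hat z_l}$. The rows of $M\Pi$ form a feasible k-means solution, so $\|\hat M-X\Pi\|_F\le\|E\Pi\|_F\le\sqrt K\,T$. Therefore
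$$\|\hat M-M\|\le\sqrt K\,T+(K+1)T+T\le4KT.$$

Each $C^k$ shares at least $m/(2K^2)$ indices with some $\hat C^{k'}$. The corresponding rows of $\hat M-M$ all equal $\hat c_{k'}-\mu_k$, so $\|\hat c_{k'}-\mu_k\|\le4KT\sqrt{2K^2/m}\le\eta$. No point is within $\Delta/4$ of two true centers. Thus $k\mapsto k'$ is a bijection, and we relabel it to be the identity.

Now let $S=C^k\cap\hat C^{k'}$ be nonempty, with $k\neq k'$. For $l\in S$, the point $\Pi X_l$ lies in the half-space $\{x:\|x-\hat c_{k'}\|\le\|x-\hat c_k\|\}$. By Pythagoras' theorem so does $X_l$, and by convexity so does the average $\bar x=\mu_k+\epsilon(S)/|S|$. Hence
$$\tfrac34\Delta-\|\bar x-\mu_k\|\le\|\bar x-\hat c_{k'}\|\le\|\bar x-\hat c_k\|\le\|\bar x-\mu_k\|+\tfrac14\Delta,$$
which gives $\|\bar x-\mu_k\|\ge\Delta/4$. ∎

### B.3 Proof of Theorem 1

Except with probability $2Kn^{-11}$, all utilities are at most $5\sqrt{\log n}$ in absolute value, and then $P^k_{ij}\ge b:=\Lambda^{-10}/2$ for all $k$ and $i\ne j$. Given such utilities, Chernoff's inequality shows that, except with probability $Kn^2e^{-nb/8}$,
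$$\#\{l\in C^k: i\text{ precedes }j\}\ge\frac{mP^k_{ij}}{2K}\quad\text{for all }k\text{ and }i\ne j.\tag{2}$$
Adding (2) for $(i,j)$ and $(j,i)$ gives $|C^k|\ge m/(2K)$. These events and those of Lemmas 4 and 5 hold together with probability at least $1-K/n^8$. The rest of the proof is deterministic.

**Counting the Mis-clustered Rankings.** Lemma 6 applies, because $4\sqrt{nm}\le T$ and $\eta\lesssim\Lambda^2\sqrt{n\log n}=o(\sqrt{nL})$. Suppose $s=|C^k\cap\hat C^{k'}|\ge1$ with $k\ne k'$. Lemmas 4(b), 5 and 6 give
$$\frac{\gamma L}{32}\le\frac ns+\log\frac{em}s.$$
One of the two terms on the right is at least $\gamma L/64$. With $c=\gamma/128$, the total number $h$ of mis-clustered rankings therefore satisfies
$$h\lesssim K^2\big(n/L+me^{-2cL}\big)\lesssim K^2m/L.\tag{3}$$
Since $K\le\Lambda$ and $L\ge\Lambda^{14}$, this implies $h\le mb/(4K)$. So (2) holds for $\hat C^k$ with $4K$ in place of $2K$. In particular,
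$$|\hat C^k|\ge\frac m{4K}\qquad\text{and}\qquad\hat P^k_{ij}\ge\frac b{4K}\quad\text{for all }i\ne j.\tag{4}$$

**Estimating the Centers.** We have
$$|\hat C^k|(\hat P^k-\mu_k)=\epsilon(C^k)+E^\top(\mathbf 1_{\hat C^k}-\mathbf 1_{C^k})+\sum_{l\in\hat C^k\setminus C^k}(\mu_{z_l}-\mu_k).$$
By Lemma 4, the first two terms have norms at most $n\sqrt{2m}$ and $4\sqrt{nmh}$. Two centers differ in at most $nL$ coordinates, so by (3) the third has norm at most $h\sqrt{nL}\lesssim K\sqrt{nmh}$. Using (3) and (4), we obtain
$$\|\hat P^k-\mu_k\|\lesssim K^3\sqrt n\,\big(\sqrt{n/m}+e^{-cL}\big).\tag{5}$$

**Recovering the Utilities.** The map $\theta\mapsto(\theta_i-\theta_j)_{i<j}$ multiplies the norm of every $\theta\perp\mathbf 1$ by $\sqrt n$. It sends $N(\theta^{*k})$ to $\operatorname{logit}\mu_k$, and it sends $\hat\theta^k$ to the orthogonal projection of $\operatorname{logit}\hat P^k$ onto its range. The logit function is $(8K/b)$-Lipschitz on $[b/(4K),1-b/(4K)]$. Hence (4) and (5) give
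$$\|\hat\theta^k-N(\theta^{*k})\|\le\frac{\|\operatorname{logit}\hat P^k-\operatorname{logit}\mu_k\|}{\sqrt n}\lesssim K^4\Lambda^{10}\big(\sqrt{n/m}+e^{-cL}\big).$$
Summing the squares over $k$ proves the theorem, since $K^{4.5}\Lambda^{10}=o(\Lambda^{15})$. ∎

## Appendix C. The Bias of Hard Assignment

This appendix proves Proposition 3. It is not used for Theorem 1 or Corollary 2. We show that mis-clustered rankings overshoot the fitted boundary by enough to bias the estimate.

**Setup.** We work on the event of Appendix B.3. There $\Delta\asymp\sqrt{nL}$, $\|\hat c_k-\mu_k\|=o(\Delta)$ and $\|\hat P^k-\mu_k\|\le1$. All weights $e^{\theta^{*k}_i}$ and their ratios lie in $[1/L,L]$.

Optimality in k-means gives $\hat c_k=\Pi\hat P^k$. It also excludes ties, since moving a tied point and recentering would lower the cost. Put
$$u=\frac{\hat c_1-\hat c_2}{\|\hat c_1-\hat c_2\|},\qquad f(x)=\Big\langle u,\,x-\frac{\hat c_1+\hat c_2}2\Big\rangle.$$
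Then $\hat C^1=\{l:f(X_l)>0\}$, $f(\mu_1)\ge\Delta/3$ and $f(\mu_2)\le-\Delta/3$.

By Sauer's lemma (Vershynin 2018), half-spaces cut out at most $(s+1)^{d+1}$ subsets of an $s$-point set in $\mathbb R^d$, hence $e^{O(n^4)}$ subsets of $\{0,1\}^{\binom n2}$. Consider all events that specify the label, membership in a half-space, and two coordinates of the encoded ranking. By Hoeffding's inequality, with probability $1-o(1)$ their empirical frequencies are all within $m^{-1/3}$ of their probabilities given $\boldsymbol\theta^*$. Assume this too.

Now fix $\boldsymbol\theta^*$ and the data. Probabilities below refer to a fresh label $z$, scores $U$ and encoded ranking $Y$. A subscript $k$ denotes conditioning on $z=k$. Let $\hat z=1$ if $f(Y)>0$ and $\hat z=2$ otherwise, and put $p=\Pr(\hat z\ne z)$. Then
$$L^{-L}/2\le p\lesssim e^{-2cL}.\tag{6}$$
The upper bound follows from (3). For the lower bound, a score of weight $w$ has density $\varphi_w(x)=we^{-x}\exp(-we^{-x})$, and $\min(\varphi_w,\varphi_{w'})\ge(w/w')\varphi_{w'}$ when $w\le w'$. So the minimum of the two joint score densities has integral at least $L^{-L}$.

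Call a quantity *negligible* if it is $e^{-\Omega(L^3)}$. This includes $m^{-1/3}$, and negligible quantities remain $o(p)$ after multiplication by any fixed power of $n$.

**Step 1: The boundary nearly ignores the uninformative pairs.** Let $Q$ project onto the coordinates $L<i<j$. We claim that
$$\|Qu\|\lesssim\sqrt{L/n}.\tag{7}$$

Let $\Sigma$ be the average of the covariance matrices of $Y$ under the two components. For a unit vector $a$, changing $U_j$ changes $\langle a,Y\rangle$ by at most the sum of $|a_{ij}|$ over pairs containing $j$. The variance bound in Appendix A.1 thus gives $\|\Sigma\|\lesssim n$. If $Qa=0$, it bounds the variance given $z$ and $U_{1:L}$ by $L$. As $QY$ is independent of $(z,U_{1:L})$, the Cauchy–Schwarz inequality yields $\|Q\Sigma(I-Q)\|\lesssim\sqrt{nL}$.

Write $Q\mu_1=Q\mu_2=\rho q$, where $\|q\|=1$ and $\rho\asymp n$. Note that $\|\mu_k-\rho q\|\le\sqrt{nL}$. Up to a negligible error,
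$$X^\top X/m=\tfrac12(\mu_1\mu_1^\top+\mu_2\mu_2^\top)+\Sigma.$$
Let $v$ be one of the $\hat r\le2$ retained unit eigenvectors. Its eigenvalue satisfies $\lambda\ge T^2/m\ge n\log n$. Since $|\langle\mu_1,v\rangle|\lesssim\sqrt\lambda$, we have $n|\langle q,v\rangle|\lesssim\sqrt\lambda+\sqrt{nL}$. The projection $Q_0=Q-qq^\top$ annihilates both $\mu_k$, so applying it to the eigenvalue equation gives
$$\lambda\|Q_0v\|\lesssim n\|Q_0v\|+\sqrt\lambda+\sqrt{nL}.$$
Hence $\|Q_0v\|\lesssim\sqrt{L/n}$, and the same bound holds for $u$.

Finally, $\|q-\Pi q\|\le\|\rho q-\hat c_1\|/\rho\lesssim\sqrt{L/n}$ and $q\perp\mu_1-\mu_2$. Therefore
$$|\langle u,q\rangle|=\frac{|\langle\hat P^1-\hat P^2,\Pi q\rangle|}{\|\hat c_1-\hat c_2\|}\lesssim\frac{1+\Delta\sqrt{L/n}}{\Delta},$$
which proves (7).

**Step 2: Linearization.** For $i\le L$, let $a_i=\sum_{j>L}u_{ij}$ and $r_i=\exp(-e^{-U_i})$. Then $\sum_i|a_i|\le\sqrt{(n-L)L}$. Given $z$, the $r_i$ are independent, with distribution functions $t^{w}$ on $[0,1]$, where $w$ is the weight of item $i$. Define
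$$g(x)=f(\rho q)+\sum_{i\le L}\frac{a_i}{n-L}\sum_{j>L}x_{ij},\qquad R=f(\rho q)+\sum_{i\le L}a_ir_i.$$
Given $U_{1:L}$, the mean of $g(Y)$ is $R$, and the mean of $f(Y)$ differs from $R$ by at most $\sum_{i<j\le L}|u_{ij}|\le L$. Thus
$$g(\mu_1)=\mathbb E_1R\ge\Delta/4,\qquad g(\mu_2)=\mathbb E_2R\le-\Delta/4.\tag{8}$$
As functions of the remaining scores, $f(Y)$ and $g(Y)$ both have $\sum_jd_j^2\lesssim L+n\|Qu\|^2\lesssim L$. By McDiarmid's inequality, except with negligible probability,
$$|f(Y)-R|\le L^2\quad\text{and}\quad|g(Y)-R|\le L^2.\tag{9}$$

**Step 3: Overshoot.** Let $\xi=\sqrt n/L^2$, so that $L^4=o(\xi)$. We claim that
$$\Pr\nolimits_1(R\le L^2)\le3L^2\Pr\nolimits_1(R\le-\xi),\qquad\Pr\nolimits_2(R\ge-L^2)\le3L^2\Pr\nolimits_2(R\ge\xi).\tag{10}$$
We prove the first inequality; the second follows in the same way for $-R$.

Write $R=R_0+\sum_i|a_i|y_i$, where $y_i$ is $r_i$ or $1-r_i$ according to the sign of $a_i$. By (8), $R_0\le-\Delta/4$. So if $-\xi<R\le L^2$, one of the events
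$$B_i=\{R\le L^2,\ |a_i|y_i\ge\Delta/(5L)\}$$
occurs. Fix $i$ and condition on values of the other coordinates for which $B_i$ is possible. The event $R\le L^2$ becomes $y_i\le t$, where $t\le1$ and $|a_i|t\ge\Delta/(5L)$. If $y_i\le(1-1/L)t$, then $R\le L^2-\Delta/(5L^2)\le-\xi$.

The distribution function $\Phi$ of $y_i$ satisfies $\Phi((1-1/L)t)\ge\Phi(t)/(2L)$. For $\Phi(t)=t^w$, this follows from $w\le L$. For $\Phi(t)=1-(1-t)^w$, it follows from concavity if $w\ge1$, and from $wt\le\Phi(t)\le t$ if $1/L\le w<1$. Hence $\Pr_1(B_i)\le2L\Pr_1(R\le-\xi)$. Summing over $i$ proves (10).

**Step 4: The bias.** Let $V=\mathbb E\big[g(Y)(\mathbf 1\{\hat z=1\}-\mathbf 1\{z=1\})\big]$. The integrand vanishes unless $\hat z\ne z$. Under (9) it is always at least $-2L^2$, and it is at least $\xi/2$ on $\{z=1,R\le-\xi\}\cup\{z=2,R\ge\xi\}$. By (9) and (10), this event has probability at least $p/(3L^2)$, up to a negligible error. Thus $V\gtrsim p\sqrt n/L^4$.

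Put $\nu_k=\mathbb E[Y\mid\hat z=k]$ and $\Pr(\hat z=1)=\frac12+\beta$. Since $g$ is affine,
$$(\tfrac12+\beta)\big(g(\nu_1)-g(\mu_1)\big)=V-\beta g(\mu_1),$$
$$(\tfrac12-\beta)\big(g(\nu_2)-g(\mu_2)\big)=-V+\beta g(\mu_2).$$
Take $k=1$ if $\beta\le0$ and $k=2$ otherwise. Then (8) gives $|g(\nu_k)-g(\mu_k)|\ge V$. The vector $\delta=\hat P^k-\mu_k$ differs negligibly from $\nu_k-\mu_k$, whose entries are $O(p)$. By the definition of $g$, some $i\le L$ has
$$\Big|\sum_{j>L}\delta_{ij}\Big|\gtrsim np/L^{4.5}.$$

The normal equations of the least squares problem give
$$n\big(\hat\theta^k-N(\theta^{*k})\big)_i=\sum_{j\ne i}\big(\operatorname{logit}\hat P^k_{ij}-\operatorname{logit}P^k_{ij}\big).$$
The terms with $j\le L$ total $O(L^2p)$. For $j>L$, the probability $P^k_{ij}$ does not depend on $j$, so each term equals $\kappa\delta_{ij}+O(L^2p^2)$ with a common slope $\kappa\ge4$. By (6),
$$\|\hat\theta^k-N(\theta^{*k})\|\gtrsim p/L^{4.5}\gtrsim L^{-L-4.5},$$
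so this error exceeds $e^{-L^2}$ for large $n$. The opposite labeling has error at least $\|N(\theta^{*1})-N(\theta^{*2})\|-o(1)\ge\Delta/\sqrt n-o(1)\ge1$. This proves Proposition 3. ∎
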